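# Sharp uniqueness conditions for differential games with constrained dynamics: doubled networks and the quadrant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differential games with reflection in the orthant lead to nonconvex HJB equations with oblique derivative boundary conditions. We ask what a completely-$\mathcal S$ reflection matrix must satisfy if bounded Lipschitz viscosity solutions are to be unique for every game. The first main result concerns nonsingular matrices of any size. Uniqueness holds for all games on two copies of the network if and only if each irreducible block admits a norm in which its oblique projections are nonexpansive. This is a weak form of the Dupuis–Ishii condition. The second main result is that for a single network with two queues, uniqueness holds for all games if and only if the determinant is nonnegative. It follows that uniqueness can be lost when two networks are placed side by side.

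## 1 Introduction and motivation

A fluid model of a queueing network evolves in the orthant $\mathbb R^d_+$, and is pushed in a fixed direction $\gamma_i$ when queue $i$ is empty. Robust control of such a model leads to a differential game. Atar and Dupuis [1] characterize its value as the unique Lipschitz viscosity solution of an equation whose Hamiltonian is a minimum of finitely many convex functions. Their proof of uniqueness rests on a convex set $B$, introduced by Dupuis and Ishii [10], whose normals are adapted to the $\gamma_i$.

This paper asks whether such a set is needed. The set $B$ makes the reflected path a Lipschitz function of an arbitrary input. The equation appears to demand much less, since its coefficients are constant and its solutions are assumed Lipschitz from the start. On the other hand, the nonconvex Hamiltonians of [1] form a very large class. We give two answers, for completely-$\mathcal S$ matrices $R=(\gamma_1,\dots,\gamma_d)$ and bounded Lipschitz solutions.

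The first is that a form of the condition is necessary as soon as the players may operate two copies of the network. A remark in [1], based on [12], notes that $B$ is invariant under the projections $z\mapsto z-z_i\gamma_i$. For nonsingular $R$, we prove that uniqueness holds for all games on the doubled network exactly when each irreducible block of $R$ has such an invariant convex body. When some block has none, we construct a game whose equation has two solutions.

The second answer is that a single network with two queues needs no such body. Here the exact condition is $\det R\ge0$. It includes the matrices for which Mandelbaum showed that one input can produce several reflected paths (see [4, 5]). In place of the boundary of $B$ the proof uses a logarithmic spiral. The problem in [1] is stopped at the origin, and for that problem we obtain the exact condition for comparison with three queues.

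Earlier work on corners gives sufficient conditions. These include the comparison theorems of Dupuis and Ishii [11] and, for nonlinear boundary conditions on the quadrant, of Ishii and Kumagai [15]. Barles and Chasseigne [3, Section 20.2] treat Hamiltonians of control type and leave open whether their conditions are optimal. We have found no necessary condition for games in the literature. We do not obtain an exact criterion for a single network with $d\ge3$ and no absorption. For that case we prove a sufficient condition and a necessary one, which agree on the rings of Example 2.

Several ideas are borrowed. The differential inequalities in Lemma 2.2 are those Mandelbaum used for the difference of two reflected paths. The blow-up in Section 4 is in the spirit of Lions and Souganidis [16] and of Forcadel, Imbert and Monneau [13], who treat junctions and boundaries of codimension one. It is followed by a version, for dilations, of the sliding method [6]. Functions of the form $\log r+a\vartheta$ appear in the study of reflected Brownian motion in a wedge [18].

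Section 2 formulates the equation and proves a comparison principle. Section 3 proves the converse for doubled networks. Section 4 treats the quadrant and the problem with absorption, and Section 5 gives three examples.

## 2 The PDE and a Comparison Principle

A *reflection matrix* is a $d\times d$ matrix $R$ with unit diagonal. Its columns are denoted by $\gamma_i$ and its principal submatrices by $R_\kappa$, for $\kappa\subset\{1,\dots,d\}$. Vectors in $\mathbb R^\kappa$ are extended by zero when convenient. Let $I(x)\doteq\{i:x_i=0\}$. For continuous $H:\mathbb R^d\to\mathbb R$ we consider, for $t\in(0,1)$,

$$-V_t-H(DV)=0\ \text{ in }(\mathbb R^d_+)^\circ,\qquad \langle DV,\gamma_i\rangle=0\ \text{ for }i\in I(x).\tag{2.1}$$

We call $H$ a *game Hamiltonian* if it is the minimum of finitely many finite convex functions. This is the class used in [1].

Superdifferentials $D^+$ and subdifferentials $D^-$ are taken relative to the closed orthant. A bounded Lipschitz function $w$ on $[0,1]\times\mathbb R^d_+$ is a *subsolution* if for $t\in(0,1)$

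$$(a,p)\in D^+w(t,x),\quad \langle p,\gamma_i\rangle<0\text{ for all }i\in I(x)\quad\Longrightarrow\quad a+H(p)\ge0.\tag{2.2}$$

It is a *supersolution* if

$$(a,p)\in D^-w(t,x),\quad \langle p,\gamma_i\rangle>0\text{ for all }i\in I(x)\quad\Longrightarrow\quad a+H(p)\le0,\tag{2.3}$$

and a *solution* if it is both. These are the definitions of [1] without the stopping cost and the absorbing origin, which are restored in Section 4.

We say that *comparison holds for $R$* if, for every continuous $H$, any subsolution $u$ and supersolution $v$ with $u(1,\cdot)\le v(1,\cdot)$ satisfy $u\le v$. We say that *uniqueness fails for $R$* if for some game Hamiltonian there are two solutions that agree at $t=1$.

Two standard facts will be used often, along with their analogues for $D^-$.

**(D1)** If $\theta\le w$ near $x$ with equality at $x$, then $D^+w(x)\subset D^+\theta(x)$. For $\theta\in C^1$, the latter set consists of the vectors $D\theta(x)+\alpha$ with $\alpha\ge0$ supported on $I(x)$.

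**(D2)** If continuous functions $w_n$ converge locally uniformly to $w$, then each $p\in D^+w(x)$ is a limit of vectors $p_n\in D^+w_n(x_n)$ with $x_n\to x$. Note that $I(x_n)\subset I(x)$ for large $n$.

Thus (2.2) is preserved by finite maxima, by locally uniform limits, and hence by locally bounded suprema of equi-Lipschitz families.

**Condition 2.1** *$R$ is completely-$\mathcal S$: for each nonempty $\kappa$ there are $b_i\ge0$ such that $\sum_{i\in\kappa}b_i\gamma_i$ has positive components on $\kappa$.*

**Condition 2.2** *$R$ is nonsingular.*

The choice $\gamma_1=\gamma_2=(1,1)$ shows that the first condition does not imply the second.

The *projections* of a reflection matrix are the maps $L_iz\doteq z-z_i\gamma_i$. After a permutation of coordinates, $R$ is block lower triangular with irreducible diagonal blocks $R_\kappa$, where $1\times1$ matrices count as irreducible. We call these the *blocks* of $R$.

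**Condition 2.3** *For each block $R_\kappa$ there is a norm $N$ on $\mathbb R^\kappa$ such that the projections of $R_\kappa$ satisfy $N(L_iz)\le N(z)$ for all $z\in\mathbb R^\kappa$ and $i\in\kappa$.*

**Remark** The set $B$ of [1, Condition 2.2] satisfies $L_iB\subset B$, so its image in $\mathbb R^\kappa$ is the unit ball of such a norm. Hence the condition used in [1] implies Condition 2.3.

**Lemma 2.1** *Assume Condition 2.1.*

*(a) If $\kappa\ne\emptyset$ and $\alpha\ge0$ is supported on $\kappa$, then $\langle\alpha,\gamma_i\rangle\ge0$ for some $i\in\kappa$.*

*(b) If $w$ is Lipschitz on $\mathbb R^d_+$, then the vectors $p\in D^+w(x)$ with $\langle p,\gamma_i\rangle\le1$ for all $i\in I(x)$ are bounded uniformly in $x$.*

*(c) There is a bounded $C^1$ function $\mu\le0$ on $\mathbb R^d_+$, with bounded gradient, such that $\langle D\mu(x),\gamma_i\rangle\ge1$ for $i\in I(x)$.*

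**Proof** For (a), pair $\alpha$ with the vector in Condition 2.1. For (b), let $L$ be the Lipschitz constant. Then $p_j\ge-L$ for all $j$, and $|p_j|\le L$ for $j\notin I(x)$. Pairing $p$ with the vector given by $\kappa=I(x)$ bounds the other components from above.

For (c), recall that the transpose of a completely-$\mathcal S$ matrix is completely-$\mathcal S$ [17, Lemma 3]. So there are vectors $r^\kappa$ supported on $\kappa$ with $1\le r^\kappa_i\le C$ and $\langle r^\kappa,\gamma_i\rangle>0$ for $i\in\kappa$. Fix $0<\varepsilon<1/(Cd)$ and let

$$\mu_\kappa(x)\doteq\varepsilon^{|\kappa|}\langle r^\kappa,x\rangle-|\kappa|,\qquad \mu_\emptyset\doteq0,\qquad \bar\mu\doteq\min_\kappa\mu_\kappa .$$

Then $-d\le\bar\mu\le0$. If $\kappa$ is minimizing at $x$ and $n=|\kappa|$, then $\varepsilon^n\sum_{j\in\kappa}x_j\le n$. If also $x_i\le1$ for some $i\notin\kappa$, we would have

$$\mu_{\kappa\cup\{i\}}(x)\le\varepsilon C(n+1)-n-1<-n\le\mu_\kappa(x).$$

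So on $\{x_i\le1\}$ every minimizer contains $i$, and $\langle D\bar\mu,\gamma_i\rangle$ is a.e. bounded below there by a positive constant. Average $\bar\mu(x+\cdot)$ against a smooth density supported in $(0,1)^d$, and multiply by a large constant. ∎

By (D1) and part (a), a $C^1$ function with $\theta_t+H(D\theta)\ge0$ and $\langle D\theta,\gamma_i\rangle\ge0$ for $i\in I(x)$ satisfies (2.2). Similarly, constants are solutions when $H(0)=0$.

The norms in Condition 2.3 need not be smooth, and are given only block by block. We therefore use them to control trajectories rather than to build a test function.

**Lemma 2.2** *Assume Conditions 2.2 and 2.3. Let $z$ be a Lipschitz path with $z(0)=0$ such that, for a.e. $t$, $\dot z=\sum_i\beta_i\gamma_i$ with $\beta_iz_i\le0$ for all $i$. Then $z\equiv0$ and $\beta=0$ a.e.*

**Proof** The coordinates in the first block satisfy the same hypothesis for that block. If they vanish then so do the corresponding $\beta_i$, and we can pass to the next block. We may therefore assume that $R$ has one block.

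For nonempty $J\subset\{1,\dots,d\}$ let $A\doteq|J|^{-1}\sum_{j\in J}L_j$. By the mean ergodic theorem, the Cesàro means of the powers of $A$ converge to an $N$-nonexpansive projection $\Pi_J$ onto the kernel of $I-A$ along its range. By linear independence, the kernel is $\{z:z_j=0,\ j\in J\}$. The range is the span of $\{\gamma_j:j\in J\}$. Let $\Pi_\emptyset$ be the identity.

For a.e. $t$, $\dot z_j(t)=0$ for all $j\in J\doteq\{j:z_j(t)=0\}$. At such a time

$$z+h\dot z=\Pi_J(z+h\dot z)=\Pi_J\Big(z+h\sum_{i\notin J}|\beta_i/z_i|\,(L_iz-z)\Big).$$

For small $h>0$ the last argument is a convex combination of $z$ and the $L_iz$. Hence $N(z+h\dot z)\le N(z)$, and $N(z(t))$ is nonincreasing. ∎

We next isolate the local property behind comparison. Let $E\doteq\mathbb R^d_+\times\mathbb R^k$, and for $X\in E$ let $I(X)\doteq\{i\le d:X_i=0\}$. Let $\bar\gamma_i\in\mathbb R^{d+k}$ be any vectors whose first $d$ components are $\gamma_i$.

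**Definition 2.3** *Let $u,v$ be Lipschitz near $Z\in E$, and let $h\in\mathbb R^d$. A $\delta$-contact at $Z$ with offset $h$ consists of points $X,Y\in E$ within $\delta$ of $Z$ and vectors $P\in D^+u(X)$, $Q\in D^-v(Y)$, such that $\|P-Q\|<\delta$ and*

$$\langle P,\bar\gamma_i\rangle+h_i<\delta\ \text{ for }i\in I(X),\qquad \langle Q,\bar\gamma_i\rangle+h_i>-\delta\ \text{ for }i\in I(Y).\tag{2.4}$$

*The matrix $R$ has the contact property if, when $k=0$, every local maximum of every such difference $u-v$ has a $\delta$-contact for every $\delta>0$ and every offset.*

**Lemma 2.4** *Suppose that*

$$R=\begin{pmatrix}R^1&0\\ *&R^2\end{pmatrix},\tag{2.5}$$

*where $R^1$ has the contact property and $R^2$ satisfies Conditions 2.2 and 2.3. Either matrix may be empty. Then for all $k$, $\bar\gamma_i$ and $\delta>0$, every local maximum $Z$ of $u-v$ on $E$ has a $\delta$-contact with offset zero.*

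**Proof** Call $\pi$ a proximal supergradient of $W$ at $\sigma$ if, for some $C>0$ and all $\sigma'$ near $\sigma$,

$$W(\sigma')\le W(\sigma)+\langle\pi,\sigma'-\sigma\rangle+\tfrac C2\|\sigma'-\sigma\|^2.$$

We use the following weak monotonicity theorem, which is [9, Theorem 4.6.1] applied to $\delta t-W(\sigma)$. Let $W$ be upper semicontinuous on an open set, and let $F$ be a bounded set-valued map with closed graph and nonempty convex values. Suppose that

$$\max_{b\in F(\sigma)}\langle\pi,b\rangle\ge\delta\tag{2.6}$$

for every $\sigma$ and every proximal supergradient $\pi$ at $\sigma$. Then from each point there starts a Lipschitz solution of $\dot\sigma\in F(\sigma)$ with $W(\sigma(t))\ge W(\sigma(0))+\delta t$ for small $t$.

By subtracting $\|\cdot-Z\|^2$ from $u$, we may assume that the maximum is strict. Suppose there is no $\delta$-contact. Let $m$ be the size of $R^1$, and write points of $E$ as $(x,s)$ with $x\in\mathbb R^m_+$. For $i>m$ we identify $\bar\gamma_i$ with its $s$-part. Define

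$$W(\sigma)\doteq\max\{u(x,s)-v(x,r):s-r=\sigma\},$$

where $(x,s)$ and $(x,r)$ range over a small compact neighborhood of $Z=(x^0,s^0)$ in $E$. Also define

$$F(\sigma)\doteq\Big\{\sum_{i>m}\beta_i\bar\gamma_i:\ \sum_{i>m}|\beta_i|\le1,\ \ \beta_i\sigma_i\le0\text{ for all }i\Big\}.$$

The function $W$ is upper semicontinuous. The choice $(x^0,s^0+\sigma^+,s^0+\sigma^-)$ shows that it is finite near $0$ and continuous at $0$. Hence the maximizers converge to $(x^0,s^0,s^0)$ as $\sigma\to0$.

We claim that (2.6) holds near $0$. Let $\pi$ be a proximal supergradient at $\sigma$, and let $(\hat x,\hat s,\hat r)$ be a maximizer. Near this maximizer,

$$u(x,s)-v(x,r)\le W(\sigma)+\langle\pi,s-\hat s\rangle-\langle\pi,r-\hat r\rangle+C\|s-\hat s\|^2+C\|r-\hat r\|^2.$$

Optimizing over small compact neighborhoods of $\hat s$ and $\hat r$, set

$$\begin{aligned}\tilde u(x)&\doteq\max_s\big[u(x,s)-\langle\pi,s-\hat s\rangle-2C\|s-\hat s\|^2\big],\\ \tilde v(x)&\doteq\min_r\big[v(x,r)-\langle\pi,r-\hat r\rangle+2C\|r-\hat r\|^2\big].\end{aligned}$$

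These functions are Lipschitz, and $\tilde u-\tilde v$ has a local maximum at $\hat x$. At $\hat x$ the only optimizers are $\hat s$ and $\hat r$.

Apply the contact property of $R^1$ with $h_i=\langle(0,\pi),\bar\gamma_i\rangle$. This gives an $\varepsilon$-contact $p\in D^+\tilde u(x)$, $q\in D^-\tilde v(y)$. (If $m=0$ these variables are absent.) If $s$ and $r$ are optimizers at $x$ and $y$, then

$$P\doteq(p,\pi+4C(s-\hat s))\in D^+u(x,s),\qquad Q\doteq(q,\pi-4C(r-\hat r))\in D^-v(y,r).$$

As $\varepsilon\to0$ we have $s\to\hat s$ and $r\to\hat r$. So for small $\varepsilon$ all the requirements of a $\delta$-contact at $Z$ hold, except possibly (2.4) for $i>m$. One of these inequalities must fail. In the limit we find $i>m$ such that

$$\hat s_i=0\text{ and }\langle\pi,\bar\gamma_i\rangle\ge\delta,\qquad\text{or}\qquad \hat r_i=0\text{ and }\langle\pi,\bar\gamma_i\rangle\le-\delta.$$

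In the first case $\sigma_i\le0$ and $\bar\gamma_i\in F(\sigma)$. In the second, $\sigma_i\ge0$ and $-\bar\gamma_i\in F(\sigma)$. This proves (2.6).

There is therefore a solution of $\dot\sigma\in F(\sigma)$ with $\sigma(0)=0$ and $W(\sigma(t))\ge W(0)+\delta t$ for small $t$. By Lemma 2.2 for $R^2$ this solution is identically zero, which is a contradiction. ∎

**Theorem 2.5** *Assume Condition 2.1. If $R$ satisfies Conditions 2.2 and 2.3, or more generally the hypothesis of Lemma 2.4, then comparison holds for $R$.*

**Proof** Suppose that $u>v$ somewhere. With $\mu$ from Lemma 2.1, let

$$\psi(t,x)\doteq\frac\alpha t-c\mu(x)+\frac{c\,(1+\|x\|^2)^{1/2}}{2\max_i\|\gamma_i\|}.$$

Then $\|D\psi\|=O(c)$, and $\langle D\psi,\gamma_i\rangle\le-c/2$ for $i\in I(x)$. Fix a small $\alpha>0$. For all small $c>0$, the function $(u-\psi)-(v+\psi)$ attains a positive maximum at a point with $t\in(0,1)$.

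Apply Lemma 2.4 there, with time as the extra variable, $\bar\gamma_i=(\gamma_i,0)$ and $\delta<c/2$. We obtain $(a,p)\in D^+u$ and $(b,q)\in D^-v$ at nearby points. They satisfy the hypotheses of (2.2) and (2.3), and

$$\|p-q\|=O(c),\qquad b-a\ge2\alpha-c.$$

Therefore $2\alpha-c\le H(p)-H(q)$. If $L$ is a Lipschitz constant for $u$ and $v$, then $p_j\ge-L$ and $q_j\le L$ for all $j$, so $p$ and $q$ stay bounded. Letting $c\to0$ gives a contradiction. ∎

## 3 A Game on Two Copies of the Network

For $R'=R$ or $R'=I$, consider the $2d\times2d$ reflection matrix

$$\hat R\doteq\begin{pmatrix}R&R'-R\\0&R'\end{pmatrix}.\tag{3.1}$$

The first choice gives $R\oplus R$, which describes two copies of the network with no interaction through the constraints. The second places $d$ normally reflected queues upstream of one copy.

**Theorem 3.1** *Let $R$ satisfy Conditions 2.1 and 2.2, and define $\hat R$ by (3.1) with either choice of $R'$. If $R$ satisfies Condition 2.3, then comparison holds for $\hat R$. If it does not, then uniqueness fails for $\hat R$.*

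The game that gives nonuniqueness is simple. The maximizing player feeds one bounded input to both halves of the system, and at time $1$ is paid according to the discrepancy between them. The minimizing player may take over at any time and move one coordinate, at a high cost per unit time. One solution of the equation will vanish at the origin, and another will be positive there. The proof works only with the equation, and needs three lemmas. The first is a version of Perron's method [14].

**Lemma 3.2** *Assume Condition 2.1, and suppose that $H(p)\to-\infty$ as $\|p\|\to\infty$. Let $f$ be bounded and Lipschitz. Then $f+C(1-t)$ is a supersolution for large $C$. For any supersolution $v$ with $v(1,\cdot)=f$, the supremum of all subsolutions $w\le v$ is a solution with terminal value $f$.*

**Proof** By Lemma 2.1(b) applied to $\pm f$, for large $C$ the function $w^0\doteq f-C(1-t)$ is a subsolution and $f+C(1-t)$ is a supersolution. Take $C$ larger than the Lipschitz constant of $v$, so that $w^0\le v$. It is enough to consider subsolutions with $w^0\le w\le v$. For these let

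$$\tilde w(t,x)\doteq\max_{s\in[t,1]}\,[w(s,x)-C(s-t)].$$

Then $w\le\tilde w\le v$. At each point, $\tilde w$ is touched from below by a translate of $w$, or by $w^0$ if the maximizer is $s=1$. By (D1) it is a subsolution. Also $\tilde w_t\le C$, so that $H(D\tilde w)\ge-C$ and $\tilde w_t\ge-\sup H$ a.e. The functions $\tilde w$ are therefore equi-Lipschitz, and their supremum $V$ is a subsolution with $V(1,\cdot)=f$.

Suppose that (2.3) fails for $V$ at $(t,x)$. Choose $\theta\in C^1$ with the offending derivative, such that $V-\theta$ has a strict local minimum equal to $0$ there. Since $v$ satisfies (2.3), we have $V(t,x)<v(t,x)$. Near this point $\theta$ satisfies (2.2). Replacing $V$ locally by $V\vee(\theta+\varepsilon)$ gives a larger subsolution below $v$, which is a contradiction. ∎

**Remark** Thus when comparison holds and $H\to-\infty$, there is exactly one solution for each bounded Lipschitz $f$. The same is true when $H\to+\infty$, as one sees by replacing $V$ with $-V$ and $H(p)$ with $-H(-p)$.

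**Lemma 3.3** *Assume Condition 2.1. Let $H_0\ge0$ be finite, convex and positively homogeneous. Let $u_0$ and $v_0\ge0$ be Lipschitz on $\mathbb R^d_+$ and vanish at $0$, with $u_0$ bounded above by a multiple of $v_0$. Suppose that for some $c\in(0,1]$:*

*(i) if $p\in D^+u_0(x)$ and $\langle p,\gamma_i\rangle\le c$ for all $i\in I(x)$, then $H_0(p)\ge c$;*

*(ii) if $p\in D^-v_0(x)$ and $\langle p,\gamma_i\rangle>0$ for all $i\in I(x)$, then $H_0(p)=0$ or $\|p\|_\infty\ge1$.*

*Then uniqueness fails for $R$.*

**Proof** By Lemma 2.1(b), we can choose $K$ such that $u_0\le Kv_0$ and $\|p\|_\infty\le K-c$ for all $p$ as in (i). Let

$$H(p)\doteq H_0(p)\wedge(K-\|p\|_\infty),\qquad f\doteq1\wedge Kv_0,\qquad w\doteq\tanh\big(u_0+c(1-t)\big).$$

Then $H$ is the minimum of $2d+1$ convex functions and tends to $-\infty$. Since $H(0)=0$, (D1) and (ii) show that $f$, regarded as constant in time, is a supersolution.

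An element of $D^+w(t,x)$ has the form $\lambda(-c,p)$, with $\lambda\in(0,1]$ and $p\in D^+u_0(x)$. Under the hypothesis of (2.2), (i) gives $H(\lambda p)\ge\lambda c$. Thus $w$ is a subsolution. Moreover $w\le f+c(1-t)$.

Apply Lemma 3.2 with $v=f$, and again with $v=f+C(1-t)$ for a large $C\ge c$. The two solutions have terminal value $f$. At $(t,x)=(0,0)$ the first is $0$ and the second is at least $\tanh c$. ∎

**Lemma 3.4** *Assume Condition 2.2, and suppose that the block $R_\kappa$ admits no norm as in Condition 2.3. Then there are a norm $\Xi$ on $\mathbb R^\kappa$ and $\eta>0$ with the following property. For each $z\ne0$ there are a subgradient $r\in\partial\Xi(z)$ and an index $i\in\kappa$ such that*

$$z_i\neq0,\qquad \operatorname{sgn}(z_i)\langle r,\gamma_i\rangle\le-\eta.\tag{3.2}$$

**Proof** We work in $\mathbb R^\kappa$ with the columns of $R_\kappa$. Let $M\ne\{0\}$ be a subspace invariant under all the $L_i$, and let $J$ be the set of coordinates that do not vanish identically on $M$. Since $z-L_iz=z_i\gamma_i$, we have $\gamma_i\in M\subset\mathbb R^J$ for $i\in J$. Irreducibility gives $J=\kappa$, and nonsingularity then gives $M=\mathbb R^\kappa$.

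Barabanov's theorem [2, 19] states that a finite family of matrices $L_i$ with no nontrivial common invariant subspace admits a norm $N$ and a number $\rho$ with $\max_iN(L_iz)=\rho N(z)$ for all $z$. By hypothesis $\rho>1$. Choose $\tau\in(0,1)$ with $\rho'\doteq\tau\rho-(1-\tau)>1$, and define

$$\Xi(z)\doteq\max_iN(z-\tau z_i\gamma_i)\ \ge\ \rho'N(z).$$

Given $z\neq 0$, take a maximizing $i$ and a subgradient $n\in\partial N(z-\tau z_i\gamma_i)$. Then $r\doteq n-\tau\langle n,\gamma_i\rangle e_i$ belongs to $\partial\Xi(z)$, and $\langle r,\gamma_i\rangle=(1-\tau)\langle n,\gamma_i\rangle$. Furthermore

$$-\tau z_i\langle n,\gamma_i\rangle=\Xi(z)-\langle n,z\rangle\ge(\rho'-1)N(z).$$

Since $N(z)$ dominates a positive multiple of $\|z\|_\infty$, (3.2) follows. ∎

**Proof of Theorem 3.1** The matrix $\hat R$ is block triangular, so it inherits Conditions 2.1 and 2.2 from $R$ and $R'$. Its blocks are those of $R$ and $R'$. The first assertion therefore follows from Theorem 2.5.

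Now suppose that Condition 2.3 fails, and take $\kappa$, $\Xi$ and $\eta$ from Lemma 3.4. The columns of $\hat R$ are $\hat\gamma_i=(\gamma_i,0)$ and $\hat\gamma_{d+i}=(\gamma_i'-\gamma_i,\gamma_i')$. We apply Lemma 3.3 to $\hat R$, with $c>0$ small and

$$u_0(x,x')\doteq\Xi(x_\kappa-x'_\kappa)-c\sum_{j=1}^d(x_j+x_j'),\qquad v_0(x,x')\doteq\|x-x'\|_1,\qquad H_0(p,p')\doteq\|p+p'\|_\infty.$$

Suppose that $P=(p,p')\in D^+u_0(x,x')$ violates (i). Let $z\doteq x_\kappa-x'_\kappa$. For any $r\in\partial\Xi(z)$, convexity and (D1) give

$$P=(r,-r)-c\mathbf 1+(\alpha,\alpha'),$$

where $\mathbf 1$ is the vector of ones and $\alpha,\alpha'\ge0$ are supported on $I(x)$ and $I(x')$. The inequality $H_0(P)<c$ says that $c<\alpha_j+\alpha_j'<3c$ for every $j$. Hence

$$x_j\wedge x_j'=0\ \text{ for all }j,\qquad \|P-(r,-r)\|_\infty\le2c\ \text{ for all }r\in\partial\Xi(z).$$

For small $c$ the second statement excludes $z=0$, because $\partial\Xi(0)$ is the dual unit ball. So we may take $r$ and $i$ as in (3.2). If $z_i<0$, then $x_i=0$ and

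$$\langle P,\hat\gamma_i\rangle\ge\langle r,\gamma_i\rangle-O(c)\ge\eta-O(c).$$

If $z_i>0$, then $x_i'=0$ and

$$\langle P,\hat\gamma_{d+i}\rangle\ge-\langle r,\gamma_i\rangle-O(c)\ge\eta-O(c).$$

For small $c$, both cases contradict the hypothesis of (i). Thus (i) holds.

Next let $P=(p,p')$ satisfy the hypothesis of (ii) at $(x,x')$. If $x_j>x_j'$ for some $j$, then $x_j>0$ and $p_j=1$. Likewise, $x_j'>x_j$ gives $p'_j=1$. If $x=x'$, restricting to the diagonal shows that $p+p'$ is nonpositive and supported on $I(x)$. For $i\in I(x)$ we have

$$\langle p+p',\gamma_i'\rangle=\langle P,\hat\gamma_i+\hat\gamma_{d+i}\rangle>0.$$

By Lemma 2.1(a) for $R'$, this forces $I(x)=\emptyset$. Hence $p+p'=0$, and (ii) holds. ∎

Lemma 3.3 also gives a necessary condition for a single network.

**Theorem 3.5** *Assume Condition 2.1. Let $\kappa$ have at least two elements, let $j\mapsto j^+$ be a cyclic permutation of $\kappa$, and suppose that $R_\kappa$ is nonsingular. If the entries $R_{jj^+}$, $j\in\kappa$, are positive and their product exceeds $1$, then uniqueness fails for $R$.*

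**Proof** Let $\rho>1$ be the geometric mean of these entries, and choose $b_j>0$ with $R_{jj^+}b_j=\rho b_{j^+}$. Let $r\in\mathbb R^\kappa$ solve $\langle r,\gamma_j\rangle=b_j$ for $j\in\kappa$. Fix $\tau\in(1/\rho,1)$ and set

$$u_0(x)\doteq\max_{j\in\kappa}\langle r-\tau b_je_j,x\rangle,\qquad v_0(x)\doteq\sum_{j\in\kappa}x_j,\qquad H_0(p)\doteq0\vee\max_{j\in\kappa}\big(-\langle p,\gamma_j\rangle\big)\vee\max_{j\notin\kappa}p_j.$$

Suppose that $p\in D^+u_0(x)$ violates (i) of Lemma 3.3. Then $0\le p_j<c$ for $j\notin\kappa$. Let $J\doteq I(x)\cap\kappa$. We apply (D1) in three cases, with $c$ small.

- If $J=\emptyset$, then $p_\kappa=r-\tau b_je_j$ for some $j$. So $\langle p,\gamma_{j^+}\rangle=(1-\tau\rho)b_{j^+}+O(c)<-c$.
- If $J=\{j\}$, then $\langle p,\gamma_j\rangle\ge(1-\tau)b_j-O(c)>c$.
- If $|J|\ge2$, then $p_\kappa-r$ is nonnegative and supported on $J$. By Lemma 2.1(a), $\langle p,\gamma_j\rangle\ge b_j-O(c)>c$ for some $j\in J$.

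Each case is a contradiction, so (i) holds.

Now let $p$ be as in (ii). If $x_j>0$ for some $j\in\kappa$, then $p_j=1$. Otherwise $\kappa\subset I(x)$. Since also $p_j\le0$ for $j\notin\kappa$, this gives $H_0(p)=0$. ∎

## 4 A Complete Characterization in the Quadrant

The difficult two dimensional matrices are, up to scaling,

$$R_a\doteq\begin{pmatrix}1&-a\\a&1\end{pmatrix}.$$

Since $L_2L_1e_1=-a^2e_1$, Condition 2.3 fails when $|a|>1$. However, if $\vartheta$ is a local branch of $\arg z$, then $\xi(z)\doteq\|z\|^2e^{2a\vartheta}$ satisfies

$$\langle D\xi(z),\gamma_i\rangle=2(1+a^2)e^{2a\vartheta}z_i,\qquad i=1,2.\tag{4.1}$$

These are the signs required of a test function, but $\xi$ is multivalued. The next lemma provides a single branch on the set where one is needed.

**Lemma 4.1** *Let $u,v$ be Lipschitz and positively homogeneous of degree one on $\mathbb R^2_+$, with $u<v$ away from $0$. Suppose that $D^+u(x)\cap D^-v(y)=\emptyset$ for all interior points $x,y$. Then $\arg(x-y)$ has a bounded continuous branch on*

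$$S\doteq\{(x,y):u(x)>v(y)\}.$$

**Proof** We first show that one of the cones $\{u\le0\}$ and $\{v\ge0\}$ is convex. Let $\hat u(s)\doteq u(1-s,s)$ for $s\in[0,1]$, and define $\hat v$ in the same way. If neither cone is convex, there are intervals $(s_1,s_2)$ and $(s_3,s_4)$ on which $\hat u>0$ and $\hat v<0$ respectively, with value zero at the endpoints. Their closures are disjoint because $\hat u<\hat v$. Reversing the parameter if necessary, assume that $s_2<s_3$. Consider

$$\frac{\hat u(s)-\hat v(t)}{t-s},\qquad s_1\le s<t\le s_4.$$

This quotient tends to $-\infty$ at the diagonal, so it attains a maximum $M>0$ at some $(s,t)$. If $s=s_1$, then $\hat v(t)<0$ and so $t>s_2$. Moving $s$ into $(s_1,s_2)$ would then increase the quotient. Thus $s>s_1$, and in the same way $t<s_4$.

It follows that the line of slope $-M$ through $(s,\hat u(s))$ and $(t,\hat v(t))$ lies above $\hat u$ near $s$ and below $\hat v$ near $t$. Its homogeneous extension is a linear function whose gradient belongs to $D^+u$ and $D^-v$ at interior points. This contradicts the hypothesis.

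Replacing $(u,v)$ by $(-v,-u)$ and exchanging $x$ with $y$ if necessary, assume that $\Gamma\doteq\{u\le0\}$ is convex. On $S$ define

$$\zeta\doteq u(x)^+x-v(y)^-y,$$

where $b^\pm\doteq(\pm b)\vee0$. For $\lambda\ge0$, homogeneity gives

$$u\big((\lambda+u(x)^+)x\big)-v\big((\lambda+v(y)^-)y\big)=\lambda\big(u(x)-v(y)\big)+(u(x)^+)^2+(v(y)^-)^2>0.$$

Since $u\le v$, the two arguments on the left differ. That is, $\lambda(x-y)+\zeta\ne0$. Also $x\ne y$ on $S$. Hence the angle from $\zeta$ to $x-y$ is a continuous function on $S$ with values in $(-\pi,\pi)$.

It remains to show that $\zeta$ omits a ray. Note that $v(y)^-y\in\Gamma$. If $\Gamma=\{0\}$, then $\zeta\in\mathbb R^2_+$. Otherwise it is enough to show that $\zeta\notin\Gamma$. If $\zeta\in\Gamma$, then $u(x)^+x=\zeta+v(y)^-y$ is a nonzero element of $\Gamma$. This would require both $u(x)>0$ and $u(x)\le0$. ∎

**Theorem 4.2** *Let $d=2$ and assume Condition 2.1. If $\det R\ge0$, then $R$ has the contact property and comparison holds for $R$. If $\det R<0$, then uniqueness fails for $R$.*

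**Proof** If $R_{12}R_{21}\ge1$, Condition 2.1 forces both entries to be positive. The last assertion therefore follows from Theorem 3.5. By Theorem 2.5, it remains to prove the contact property when $R_{12}R_{21}\le1$.

The case $R_{12}R_{21}=1$ follows from the others by decreasing $R_{12}$ slightly. Indeed, the vectors in a $\delta$-contact satisfy $P_j\ge-L$, $Q_j\le L$ and $\|P-Q\|<\delta$, where $L$ is a Lipschitz constant for $u$ and $v$. They are thus bounded independently of the matrix.

When $\det R>0$, the offset can be removed by adding one linear function to both $u$ and $v$. If $R_{12}R_{21}=0$, the blocks are $1\times1$ and Lemma 2.4 applies. Otherwise, rescale $x_2$ so that $|R_{12}|=|R_{21}|$. If the two entries have the same sign, then their modulus is less than $1$. The $\ell^1$ norm then satisfies Condition 2.3, and Lemma 2.4 applies again.

We are left with $R=R_a$. Near a point other than the origin the quadrant is a half plane or a plane, and Lemma 2.4 supplies contacts there. So suppose that $u-v$ has a local maximum at $0$ with no $\delta$-contact, and normalize so that $u(0)=v(0)=0$.

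*Step 1: blow-up.* Let $A^+$ be the closure of the set of $p\in D^+u(x)$, with $\|x\|<\delta$, that satisfy $\langle p,\gamma_i\rangle<\delta$ for $i\in I(x)$. Define $A^-$ in the same way from $D^-v$ and the inequalities $\langle p,\gamma_i\rangle>-\delta$. By assumption,

$$\operatorname{dist}(A^+,A^-)\ge\delta.\tag{4.2}$$

Let $\mathcal U$ be the class of $L$-Lipschitz functions $w$ on $\mathbb R^2_+$, with $w(0)=0$, such that for every $x$

$$p\in D^+w(x),\quad\langle p,\gamma_i\rangle<\delta\text{ for all }i\in I(x)\quad\Longrightarrow\quad p\in A^+.$$

Define $\mathcal V$ correspondingly from $D^-$ and $A^-$. Both classes are invariant under the dilations $w_\lambda(x)\doteq w(\lambda x)/\lambda$. By (D1) and (D2) they are closed under locally uniform limits, $\mathcal U$ is closed under suprema, and $\mathcal V$ is closed under infima. The existence of contacts away from the origin, together with (4.2), shows that

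$$w\in\mathcal U,\ \ w'\in\mathcal V,\ \ w\le w'\quad\Longrightarrow\quad w<w'\text{ away from }0.\tag{4.3}$$

Replace $(u,v)$ by a subsequential limit of $(u_\lambda,v_\lambda)$ as $\lambda\to0$, keeping $A^\pm$ fixed. Then $u\in\mathcal U$, $v\in\mathcal V$ and $u\le v$.

*Step 2: reduction to homogeneous functions.* Let

$$M(\lambda)\doteq\sup_{x\ne0}\frac{u_\lambda(x)-v(x)}{\|x\|}.$$

We have $|M(\lambda)-M(\lambda')|\le2L|\lambda-\lambda'|/\lambda$ and $M(1)\le0$. Suppose that $M(\lambda)=0$. Take a maximizing sequence $x_n$, and dilate $u_\lambda$ and $v$ by $\|x_n\|$. A subsequence converges to an ordered pair in $\mathcal U\times\mathcal V$ with equality at a unit vector, contrary to (4.3).

Hence $M<0$ everywhere, so $u_\lambda\le v_\nu$ for all $\lambda,\nu>0$. Replace $u$ by $\sup_\lambda u_\lambda$ and $v$ by $\inf_\nu v_\nu$. The new functions are homogeneous and still belong to $\mathcal U$ and $\mathcal V$. By (4.3), $v-u\ge c\|x\|$ for some $c>0$.

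*Step 3: the spiral.* If $S$ is empty, then $u\le0\le v$, so $0\in D^+u(0)\cap D^-v(0)$. This gives $0\in A^+\cap A^-$, contrary to (4.2). So $S\ne\emptyset$. By (4.2), Lemma 4.1 applies. Let $\vartheta$ be the branch it provides, and consider on $S$

$$\Phi(x,y)\doteq u(x)-v(y)-\|x-y\|^2e^{2a\vartheta(x,y)}.$$

Since $\vartheta$ is bounded, $\Phi$ is positive at small multiples of any point of $S$. For some $c'>0$ we also have

$$\Phi(x,y)\le L\|x-y\|-c\|y\|-c'\|x-y\|^2.$$

A maximizing sequence is therefore bounded, and along it $u(x)-v(y)$ stays away from zero. So the maximum is attained at some $(x,y)\in S$.

The set $S$ is relatively open, and near $(x,y)$ the last term of $\Phi$ is a smooth branch of $\xi(x-y)$. Hence

$$p\doteq D\xi(x-y)\in D^+u(x)\cap D^-v(y).$$

By (4.1), $\langle p,\gamma_i\rangle\le0$ when $x_i=0$, and $\langle p,\gamma_i\rangle\ge0$ when $y_i=0$. Thus $p\in A^+\cap A^-$, which contradicts (4.2). ∎

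We now return to the problem exactly as it is posed in [1], with a terminal cost $f$ and a stopping cost $g$ that are bounded and continuous. There, sub- and supersolutions vanish at $x=0$, and the remaining requirements apply only for $x\ne0$. A subsolution satisfies (2.2), $w\le g$ and $w(1,\cdot)\le f$. A supersolution satisfies (2.3) wherever $w<g$, and $w(1,\cdot)\ge f$.

**Theorem 4.3** *Let $d=3$ and assume Condition 2.1. For the problem with stopping and absorption, subsolutions lie below supersolutions for all game Hamiltonians and all $f,g$ if and only if every $2\times2$ principal minor of $R$ is nonnegative.*

**Proof** Suppose that the minors are nonnegative, and follow the proof of Theorem 2.5. At the maximum point $u>v$. Hence $x\ne0$, and $v<u\le g$ nearby, so that (2.2) and (2.3) both hold near this point. Since $|I(x)|\le2$, the required contact exists by Lemma 2.4 for $R_{I(x)}$ and Theorem 4.2. The rest of the proof is unchanged.

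Conversely, suppose that the minor for $\kappa=\{1,2\}$ is negative. Take $u_0,v_0,H_0,c$ from the proof of Theorem 3.5, and $H,f$ from the proof of Lemma 3.3. Let $g\equiv1$. Then $f$ is a supersolution. Set

$$w\doteq0\vee\tanh\Big(u_0(x)+\frac c2\big(1-t-e^{-\varepsilon x_3}\big)\Big).$$

Supergradients of the second term have the form $\lambda(-c/2,\,p+\beta e_3)$, with $\lambda\in(0,1]$, $p\in D^+u_0(x)$ and $0\le\beta\le\varepsilon$. For small $\varepsilon$, the hypothesis of (2.2) implies that of Lemma 3.3(i), and hence $H(\lambda(p+\beta e_3))\ge\lambda c/2$. Also $w(t,0)=0$, $w\le g$ and $w(1,\cdot)\le f$. So $w$ is a subsolution, while $w(0,e_3)>0=f(e_3)$. ∎

## 5 Three Examples

**Example 1: A tandem pair with feedback.** Let $\gamma_1=e_1-e_2$ and $\gamma_2=e_2+be_1$, with $b>0$. This describes two stations in series, where each unit of unused capacity at the second brings $b$ units of new work to the first. Call the matrix $R$. Its determinant is $1+b$, so by Theorem 4.2 comparison holds for every $b$.

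If $b\le1$, the $\ell^1$ norm satisfies Condition 2.3. If $b>1$ no norm does, because $L_2L_1e_1=-be_1$. By Theorem 3.1, comparison holds for two copies of this network if and only if $b\le1$.

The position of the pair within a larger network also matters. Consider

$$\begin{pmatrix}R&0\\C&I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}R&I-R\\0&I\end{pmatrix}.$$

For the first matrix, comparison holds for all $b$ and all $C$, by Theorems 4.2 and 2.5. For the second, uniqueness fails when $b>1$, by Theorem 3.1. The two matrices have the same blocks. So a criterion for a single network in general dimension cannot be phrased in terms of its blocks alone.

**Example 2: A ring.** Let $d\ge3$ be odd, and let $\gamma_i=e_i+ae_{i+1}$, with $a>0$ and indices taken modulo $d$. The determinant is $1+a^d$ and all other principal minors equal $1$. Cyclic matrices of this kind were used by Bernard and El Kharroubi [7] to produce several reflected paths from one input.

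For $a\le1$, the $\ell^1$ norm satisfies Condition 2.3 and comparison holds. For $a>1$, uniqueness fails by Theorem 3.5. In this family Condition 2.3 is therefore necessary and sufficient without any doubling. In particular, Theorem 4.2 does not extend to three queues as a sign condition on the principal minors.

**Example 3: Critical spectral radius.** Let $Q$ be the matrix of absolute values of the entries of $I-R$. The usual hypothesis for constructing reflected processes is that $Q$ has spectral radius less than $1$; see [5], and [8] for related HJB equations. Bass and Burdzy [5] study the reflected processes when the spectral radius equals $1$.

Suppose that Conditions 2.1 and 2.2 hold and that the spectral radius is at most $1$. On each block, the Perron–Frobenius theorem gives $y>0$ with $\sum_jy_jQ_{ji}\le y_i$ for all $i$. The norm $\sum_jy_j|z_j|$ then satisfies Condition 2.3. Hence comparison holds for this network, and for any number of copies of it, including in the critical case.
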